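# Sharp Limits of Resource-Constrained Search and Tracking for Many Sparse Moving Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many moving targets a noise-limited sensor can track when one budget must pay both for finding new targets and for following known ones. We study the planar version of the model of Newstadt, Wei and Hero, whose performance bounds rely on oracles that know the target locations. In the limit of fine resolution and sparse targets, we determine the largest fraction of targets that any adaptive policy can track, and we give a policy that approaches it. The analysis shows that: (a) keeping a target of amplitude $\theta$ costs $4\pi\sigma^2v\log v/\theta^2$ units of effort per stage, where $\sigma^2$ is the noise variance and $v$ the step variance in cells; (b) the costs of search and tracking add, which gives explicit formulas for the optimal performance and the optimal share of exploration; (c) for long-lived targets with Gaussian amplitudes there is a sharp minimum trackable amplitude; and (d) exploration effort spread uniformly over the scene at each stage is asymptotically wasted.

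## I. Introduction

A wide-area surveillance sensor has two tasks. It must search the scene for targets that have just appeared, and it must revisit known targets before they drift away. A designer needs to know how many targets a given budget can support and how the budget should be divided.

For static sparse targets, the benefits of adaptive sensing are well understood [2], [3]. Newstadt, Wei and Hero [1] extended the framework to targets that move, appear and disappear. Their policy, D-ARAP, mixes a myopic allocation with a uniform one, using an exploration coefficient tuned by simulation. Their bounds assume that current or previous target locations are given for free, so they do not measure the cost of learning those locations. They list sharper bounds and minimum detectable amplitudes as open questions.

Later work treats other questions about moving targets. Castro and Tánczos [4] bound the amplitude needed to detect a signal whose support jumps to uniformly random places. Kaspi et al. [5] and Zhou and Hero [6] study noisy search for a target with unknown velocity. Kim and Lamacraft [7] and McCulloch and Nahum [8] study inference of one random walker when every cell is observed. In radar, van Keuk and Blackman [9] optimize revisit times within a given family of strategies, and Boström-Rost et al. [10] plan search and tracking jointly by numerical optimization. We know of no matching bounds over all policies for many targets that share a budget.

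The closest work in method is that of Hajek, Mitzel and Yang [11] on paging a mobile user. They use the Riesz rearrangement inequality to show that searching outward from the last known position is optimal. In their problem the search is noiseless, takes place at exogenous times, and continues until it succeeds. Here the sensor decides when, where and how hard to look, and it may abandon a search or a target.

This paper obtains matching bounds, including the constants. The converse has three parts. First, a look below a critical strength is almost useless, because the next step of the target erases what was learned. Second, motion increases the guesswork [12] of a target's position at an isoperimetric rate, which the sensor must pay to undo. Third, a convexity argument shows that no search for new targets beats periodic sweeping. Recurrence of planar random walks prevents the same looks from serving both purposes.

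Several other ingredients are borrowed. Truncation of the likelihood ratio is standard in sparse detection [13]. Propagating an intensity of undetected targets is standard in tracking [10], [14]. The factor $(1-e^{-\tau})/\tau$ below is the freshness of a periodically refreshed database [15].

Section II gives the model and the main results. Section III describes the policy, and Section IV derives the bounds. Section V discusses limitations. Longer proofs are in the appendices.

## II. Problem formulation

### A. Model

The scene is a square discrete torus with $Q$ cells. Between stages, each target disappears with probability $\alpha$ and each survivor takes an independent step with law $q$. In each cell a Poisson number of new targets appears, with mean $\alpha p_0$. We use the stationary version of this process. Its trajectories form a Poisson process, and the mean number of targets is $k=p_0Q$. Each target has a constant amplitude.

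As in [1], the observations are

$$y_i(t)=\sqrt{\lambda_i(t)}\,\theta_i(t)+n_i(t),\qquad \sum_i\lambda_i(t)\le\Lambda. \tag{1}$$

Here $\theta_i(t)$ is the sum of the amplitudes of the targets in cell $i$, and the $n_i(t)$ are independent $\mathcal N(0,\sigma^2)$. The efforts $\lambda_i(t)\ge0$ may depend in any way on earlier observations and on private randomness.

We let the step variance $v$ tend to infinity, which corresponds to refining the grid. The quantities $q,p_0,\alpha$ depend on $v$.

**Assumption 1.** The law $q$ is symmetric and supported in the disk of radius $r=r_0\sqrt v$. It satisfies $q(i)\le C_0/v$ for $i\ne0$, and $\pi_0:=q(0)=o(1/\log v)$. After lengths are divided by $\sqrt v$, its histogram converges in $L^1(\mathbb R^2)$ to a radial nonincreasing density $f$ with unit variance per coordinate.

This includes the transition law of [1] with $\pi_0=o(1/\log v)$ and a neighborhood $G$ that is a disk of radius $2\sqrt v$. In that case $|G|\sim4\pi v$.

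**Assumption 2.** $p_0v\to0$ and $\alpha/(2\pi p_0v)\to\gamma\in[0,\infty)$.

The first condition says that targets are many step lengths apart. The number $\gamma$ measures turnover. Permanent targets have $\gamma=0$.

**Assumption 3.** $\log(1/p_0)=O(\log v)$.

Assumption 3 is needed only for the policy of Section III.

After each stage the policy reports a set of cells, of expected size at most $2k$. Fix an accuracy $\rho>0$. A target is *tracked* at that stage if it is within distance $\rho\sqrt v$ of a reported cell. The *tracked fraction* $\varphi$ is the upper limit of the time-averaged expected number of tracked targets, divided by $k$. Define

$$\varphi_\rho(v)=\limsup_{Q\to\infty}\ \sup_{\text{policies}}\varphi .$$

### B. Main results

For $b>0$ and $\gamma>0$, let $\tau>0$ be the unique solution of the first equation below, and define $\varphi^*$ by the second:

$$b=\frac{1+\gamma-e^{-\tau}}{\tau},\qquad \varphi^*(b,\gamma)=\frac{1-e^{-\tau}}{\tau}. \tag{2}$$

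Set $\varphi^*(b,0)=\min(b,1)$.

**Theorem 1.** *Let Assumptions 1–3 hold, let all targets have amplitude $\theta\neq0$, and let*

$$\Lambda=b\,k\,\frac{4\pi\sigma^2v\log v}{\theta^2}.$$

*Then $\limsup_{v\to\infty}\varphi_\rho(v)\le\varphi^*(b,\gamma)$ for every $\rho$, and*

$$\lim_{\rho\to\infty}\liminf_{v\to\infty}\varphi_\rho(v)=\varphi^*(b,\gamma).$$

Equation (2) reads $b=\varphi^*+\gamma/\tau$. The first term pays for tracking, and the second for sweeping the scene every $\tau/\alpha$ stages. The optimal share of exploration is therefore $\gamma/(1+\gamma-e^{-\tau})$. For example, at $\gamma=1$ and $b=2$, about 70% of the targets can be tracked and about 65% of the budget goes to search.

For $\gamma=0$ there is a sharp threshold at $b=1$. For the disk neighborhood it is an effort of $(\sigma^2/\theta^2)|G|\log|G|$ per target per stage. This is half the cost of reliably examining the whole neighborhood at every stage.

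**Theorem 2.** *Let Assumptions 1–3 hold with $\gamma=0$. Let the amplitudes be independent $\mathcal N(\mu_0,\sigma_0^2)$, with $\sigma_0>0$, and unknown to the sensor. Let $\Lambda=b\,k\,4\pi\sigma^2v\log v$, and define $\theta_{\min}>0$ by*

$$\mathbb E\left[\theta^{-2};\ |\theta|\ge\theta_{\min}\right]=b.$$

*Then both conclusions of Theorem 1 hold with $\varphi^*$ replaced by $\Pr(|\theta|\ge\theta_{\min})$.*

Throughout, $C$ and the constants in $O(\cdot)$ may depend on fixed parameters, but not on $v$, $Q$ or the policy. Terms $o(1)$ refer to $v\to\infty$ and are uniform over policies and sufficiently large $Q$.

## III. Search policy for many targets under a shared budget

A *look* at a cell with effort $\lambda$ has *strength* $a^2=\lambda\theta^2/\sigma^2$. Fix $\delta\in(0,1)$, a constant $K$ with $v^{-K}=o(p_0)$, and an integer $n\ge81$. Put $w=n^{1/4}r$. The policy uses two kinds of looks.

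- A *scan look* has strength $2(1+\delta)^2\log v$. It raises an alarm if $|y|>\sigma\sqrt{2(1+\delta)\log v}$. Its false alarm probability is at most $v^{-1-\delta}$, and its miss probability is $o(1)$.
- A *check look* has strength $8K\log v$. It raises an alarm if $|y|>\sigma\sqrt{2K\log v}$. Both error probabilities are at most $v^{-K}$.

To *check* an alarm is to make check looks, at the next stage, at all cells within distance $r$ of it.

The scene is divided into large square tiles. Each tile repeats the following frame of $T$ stages. Tile number $j$ starts its frames at stages congruent to $j$ modulo $T$.

> **Sweep-and-revisit policy**
>
> 1. Scan every cell of the tile, then check every alarm. Each check that raises an alarm starts a track. The alarming cell is its *fix* $c$.
> 2. After a fix, the track waits for $n$ stages.
> 3. In round $j=1,\dots,n$, it scans the cells at distance between $(j-1)w-2r$ and $\min(jw,3nr)$ from $c$, then checks the alarms. An alarming check look gives a new fix, and the track returns to step 2.
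> 4. If all rounds fail, it makes check looks at all cells within $(3n+1)r$ of $c$. An alarm gives a new fix, and the track returns to step 2. Otherwise the track is dropped.
> 5. Every track reports its latest fix. All tracks are dropped when the frame ends.

If several looks are requested at one cell, the cell receives their total effort. By Gaussian sufficiency, the result can be split into independent observations of the requested strengths. If the total request exceeds $\Lambda$, no looks are made and every tile stays idle until its next frame.

The analysis of this policy, and the converse, both use the rarity of new encounters between targets.

**Lemma 1.** *Fix $R,\varepsilon>0$, and call two targets close if they are within distance $R\sqrt v$. There is $H_0$ such that the following holds for large $v$. The expected number of targets that are close to another at stage $t$, but were close to none during the previous $H_0$ stages, is at most $\varepsilon p_0vk$.*

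*Proof:* See Appendix A.

**Proposition 1.** *In the setting of either theorem, fix any value below the claimed limit. For suitable parameters, the sweep-and-revisit policy tracks at least that fraction at accuracy $\rho=(3n+1)r_0$, for large $v$ and $Q$. For $\gamma=0$ the policy discards some tracks when they start, and for Theorem 2 it also estimates amplitudes.*

*Proof:* See Appendix B.

## IV. Performance bounds

### A. Weak looks

Fix $\delta\in(0,1)$. Call a look *strong* if $a^2\ge2(1-\delta)\log v$, and *weak* otherwise. The likelihood ratio for one additional target in the cell is $L=\exp(a\xi-a^2/2)$, where $\xi$ is standard normal when that target is absent. Put $M=v^{1-\delta/4}$ and $\eta=\delta^2/8$.

**Lemma 2.** *For a weak look, with the additional target absent,*

$$\mathbb E(L-M)_+\le Cv^{-\eta}\min(1,a^2),\qquad \operatorname{var}(L\wedge M)\le Cv^{1-\eta}\min(1,a^2).$$

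*Proof:* For $a\le1$, use $\operatorname{var}(L\wedge M)\le\operatorname{var}L\le2a^2$ and $(L-M)_+\le(L-1)^2/(M-1)$.

For $a>1$, the variance is at most $M\,\mathbb EL=M$. Also $\mathbb E(L-M)_+$ is at most the probability that a $\mathcal N(a^2/2,a^2)$ variable exceeds $\log M$. Since $\log M-a^2/2\ge\frac34\delta\log v$ and $a^2\le2\log v$, this probability is at most $v^{-\eta}$. ∎

### B. The cost of keeping a track

For an integrable $F\ge0$ on $\mathbb R^2$, let $\mathcal C_F(s)=\sup_{|B|=s}\int_BF$ be the largest mass on a set of area $s$.

Given $R,\varepsilon>0$, put $R_1=\pi(\sqrt{R/\pi}+r_0)^2$. Define $g$ by $g(0)=0$ and

$$s\,g'(s)=\begin{cases}s,&s\le R_1,\\ \big(R_1-\varepsilon(s-R_1)\big)_+,&s>R_1.\end{cases}$$

Then $g$ is bounded and concave, and $0\le g'\le1$. Set

$$\Phi(F)=\int_0^\infty g'(s)\big(\|F\|_1-\mathcal C_F(s)\big)\,ds .$$

With $g(s)=s$ this would be the guesswork: the expected area examined when searching in order of decreasing probability. The truncation is needed because a policy may abandon targets.

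**Lemma 3.** *The functional $\Phi$ is positively homogeneous and $g(\infty)$-Lipschitz in $L^1$, and $\Phi(f)=2\pi$. For every set $A$ of finite area,*

$$\Phi(F\mathbf 1_{A^c})\ge\Phi(F)-|A|\,\|F\|_1, \tag{3}$$

$$\Phi(F*f)\ge\Phi(F)+2\pi\big(\mathcal C_F(R)-\varepsilon\|F\|_1\big). \tag{4}$$

*Proof:* See Appendix C.

Thus each step adds about $2\pi v$ cells of guesswork to a well-localized target, while each strong look removes at most one.

**Proposition 2.** *Fix $\rho,\delta,\varepsilon$. There is $H$ such that the following holds for large $v$, every policy and every stage $s$. Disjoint zones can be assigned to some of the targets, each zone lying within $2Hr$ of its target during stages $s+1,\dots,s+H$.*

*Let $D_j$ count the stages $s,\dots,s+H-1$ at which target $j$ is tracked. Let $S_j$ count the looks in its zone during stages $s+1,\dots,s+H$ that are strong for its amplitude $\theta_j$, with $S_j=0$ if it has no zone. Then, for every function $h$ with values in $[0,1]$,*

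$$\mathbb E\sum_jh(\theta_j)D_j\le\frac1{2\pi v}\,\mathbb E\sum_jh(\theta_j)S_j+\varepsilon Hk. \tag{5}$$

*Proof:* See Appendix D.

### C. The cost of finding new targets

Now let all amplitudes equal $\theta$. Let $N_t$ be the set of cells within $2Hr$ of some target at stage $t$. Let $x_1$ and $x_2$ be the time-averaged expected numbers of strong looks inside and outside $N_t$, each divided by $2\pi vk$. We take limits along horizons that realize $\varphi$ and on which both averages converge. The budget and Proposition 2 give

$$x_1+x_2\le\frac b{1-\delta},\qquad \varphi\le x_1+\varepsilon. \tag{6}$$

**Proposition 3.** *Let $\gamma>0$. Fix $H$ and $\tau>0$, and put $J=e^{-\tau}$ and $c_\tau=1-J-\tau J$. Every policy satisfies*

$$\varphi\le J+\frac{c_\tau}\gamma\,x_2+o(1). \tag{7}$$

*Proof:* See Appendix E.

### D. Matching the bounds

*Proof of Theorem 1:* Proposition 1 gives the lower bound. For $\gamma=0$, the upper bound follows from (6) and $\varphi\le1$.

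For $\gamma>0$, take $\tau$ from (2). Multiply the second inequality of (6) by $c_\tau/\gamma$ and add (7):

$$\Big(1+\frac{c_\tau}\gamma\Big)\varphi\le J+\frac{c_\tau}\gamma\Big(\frac b{1-\delta}+\varepsilon\Big)+o(1).$$

Since $b=\varphi^*+\gamma/\tau$ and $J+c_\tau/\tau=\varphi^*$, we have $J+c_\tau b/\gamma=(1+c_\tau/\gamma)\varphi^*$. Let $v\to\infty$, and then $\delta,\varepsilon\to0$. ∎

*Proof of Theorem 2:* Proposition 1 gives the lower bound. For the upper bound, apply (5) with $h(\theta)=\min(1,\theta_{\min}^2/\theta^2)$. The zones are disjoint, so

$$\sum_j\frac{S_j}{\theta_j^2}\le\frac{H\Lambda}{2(1-\delta)\sigma^2\log v}.$$

Also $\mathbb E\sum_j(1-h(\theta_j))D_j\le Hk\,\mathbb E[1-h(\theta)]$. Hence

$$\varphi\le\mathbb E\Big(1-\frac{\theta_{\min}^2}{\theta^2}\Big)_++\frac{\theta_{\min}^2\,b}{1-\delta}+\varepsilon .$$

As $\delta,\varepsilon\to0$, the right side tends to $\Pr(|\theta|\ge\theta_{\min})$. ∎

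**Corollary 1.** *In the setting of Theorem 1, fix $\rho$.*

*(a) Every non-adaptive allocation has $\varphi=o(1)$.*

*(b) Suppose a policy spreads a share $\kappa(t)$ of the budget uniformly at stage $t$, as D-ARAP does, and $\kappa(t)$ has time average $\bar\kappa<1$. Then $\varphi\le\varphi^*((1-\bar\kappa)b,\gamma)+o(1)$.*

*Proof:* In (a) the allocation is independent of $N_t$, so $x_1=O(p_0v)$, and (6) applies.

In (b) the uniform part has strength at most $4\pi b\,p_0v\log v=o(\log v)$ per cell. Hence $x_1+x_2\le(1-\bar\kappa)b/(1-2\delta)$ for small $\delta$ and large $v$. Repeat the proof of Theorem 1 with this bound. ∎

## V. Discussion and future work

This paper identified the optimal trade-off between sensing effort and the fraction of targets tracked, with no oracle and no restriction on the policy. In this regime, exploration should use occasional strong looks at each cell. A tracked target should be revisited periodically and sought in expanding rings.

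The results are asymptotic, and we have not tested their accuracy on small neighborhoods. The accuracy $\rho$ is fixed as $v\to\infty$, and the criterion is localization rather than the amplitude error used in [1].

Several cases remain open. When $\pi_0$ is bounded away from zero, repeated looks at one cell can accumulate evidence, and we expect the logarithm in the cost to disappear. We have not treated time-varying amplitudes, or random amplitudes with $\gamma>0$. In three dimensions random walks are transient, so the costs of search and tracking need not add.

## Appendix A: Proof of Lemma 1

Such a target belongs to a pair that is close at stage $t$ and was not close during the previous $H_0$ stages. The expected number of ordered pairs with a given displacement $i$ is $kp_0$. Traced backward, the two trajectories are independent $q$-walks, each ending with probability $\alpha$ per step.

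The expected count is therefore at most

$$kp_0\sum_{|i|\le R\sqrt v}\big(2\alpha H_0+P_i\big),$$

where $P_i$ is the probability that the difference walk from $i$ avoids the disk of radius $R\sqrt v$ at steps $1,\dots,H_0$.

By weak convergence, the upper limit of the sum divided by $v$ is at most $\int_{|z|<R}P(z)\,dz$. Here $P(z)$ is the probability that the walk from $z$ with step density $f*f$ avoids the open disk of radius $R$ at those steps.

A centered planar walk with finite variance almost surely returns to every neighborhood of its starting point [16]. So the integral tends to zero as $H_0\to\infty$. ∎

## Appendix B: Proof of Proposition 1

We first assume a common amplitude and grant every request. We measure effort in units of one look of strength $2\log v$, so the budget is $2\pi vbk$. We take $T\to\infty$ with $p_0vT=O(1)$.

**1) One revisit.** Consider a single target that never disappears, with a correct fix $c$ at time $0$ and error-free check looks. Let $j^*$ be the first $j$ with $|X_{n+2j-1}-c|\le jw$. Since $w\ge3r$, we have $j^*\le n$.

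The target moves at most $2r$ between scans. It therefore lies in the ring scanned in round $j^*$, and

$$j^*(w-2r)\le|X_n-c|+w.$$

The first $j^*$ rings have total area at most $(1+2r/w)\pi(j^*w)^2$, and $\mathbb E|X_n-c|^2=(2+o(1))vn$.

Checking the true alarm costs at most a multiple of $v$ that does not depend on $n$. False alarms number $O(v^{-\delta})$ on average. A miss has probability $o(1)$ and costs $O(v)$, and step 4 then recovers the target.

The expected effort of a revisit is thus at most

$$(1+\delta)^2(1+\varepsilon_n+o(1))\,2\pi vn, \tag{8}$$

where $\varepsilon_n\to0$ as $n\to\infty$. Every revisit ends with a correct fix within $3n+1$ stages.

**2) Bad tracks are rare.** Call a target present at the sweep *isolated* if no other target comes within $7nr$ of it during the frame, or within $7nr$ of its last position during the $4n$ stages after it disappears. By Lemma 1, the fraction of targets that are not isolated is at most $Cp_0v(H_0+1)+\varepsilon p_0vT$. Since $\varepsilon$ is arbitrary, this fraction is $o(1)$.

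Call a track *good* if it starts from a true sweep alarm on an isolated target and none of its check looks errs. Call it *bad* otherwise. A track makes $O(vT)$ check looks, so it suffers an error with probability $O(v^{1-K}T)=o(1)$. An empty cell starts a track with probability at most

$$v^{-1-\delta}\cdot Cv\,(p_0+v^{-K})=o(p_0).$$

Hence each frame has $o(p_0)$ bad tracks per cell on average. Each uses $O(v)$ effort per stage. Moreover, a target present at the sweep obtains a good track with probability $1-o(1)$.

**3) Totals.** Suppose $\alpha T\to\tau'\ge0$. Put $\phi=(1-e^{-\tau'})/\tau'$, with $\phi=1$ if $\tau'=0$. A target present at the sweep lives for $D$ stages of the frame, where $\mathbb ED\sim\phi T$.

A good track stays within $(3n+1)r$ of its target while the target lives. Choose the tile side much larger than $Tr$. Then almost all targets remain in one tile throughout a frame, and double counting is negligible. The tracked fraction is at least $\phi-o(1)$. The expected number of reports is at most $(1+o(1))k$.

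A good track makes at most $1+D/n$ revisits, and $D$ is independent of the steps and the noise. Each revisit is bounded by (8), except one that may contain the disappearance and costs $O(v)$. The sweep and its checks cost $(1+\delta)^2+o(1)$ per cell. So the mean effort per stage, divided by $2\pi vk$, is at most

$$(1+\delta)^2\Big[\frac1{2\pi p_0vT}+(1+\varepsilon_n)\phi\Big]+o(1). \tag{9}$$

For $\gamma>0$, take $T=\lceil\tau'/\alpha\rceil$ with $\tau'$ slightly above the solution of (2). For small $\delta$ and large $n$, (9) is below $b$.

For $\gamma=0$, take $T=\lceil1/(\delta p_0v)\rceil$, so that $\phi=1$. Keep each new track with a probability slightly below $\min(b,1)$. This multiplies both the tracked fraction and the tracking effort by that probability. Again the mean effort is below $b$ for small $\delta$ and large $n$.

**4) The per-stage constraint.** Fix $v$ and the tile size, and let $Q\to\infty$. Because the frames are staggered, the expected request at each stage is asymptotically at most its frame average. This is below $\Lambda$ by a fixed factor.

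The request of a tile is bounded, and the requests of distant tiles are independent. By Chebyshev's inequality, the total exceeds $\Lambda$ at a given stage with probability $O(1/Q)$.

Idling only removes requests. So a frame of the constrained policy differs from the unconstrained one with probability $O(T/Q)$, which vanishes.

**5) Gaussian amplitudes.** Fix $\theta_1>\theta_{\min}$ and take $T=\lceil1/(\delta p_0v)\rceil$. Set the efforts of the sweep and of all check looks for amplitude $\theta_1/2$.

The check look that starts a track gives an estimate $\hat\theta$, whose error tends to zero in probability. Keep the track only if $|\hat\theta|\ge\theta_1$. Set the effort of its scan looks for amplitude $(1-\delta)|\hat\theta|$. Also call the track bad if $|\hat\theta-\theta|>\delta\theta_1/2$.

All looks of a good track then have at least the required strength, so the preceding steps apply. The tracked fraction is at least $\Pr(|\theta|\ge\theta_1)-o(1)$. As $\delta\to0$ and $n\to\infty$, the bound on the normalized effort tends to $\mathbb E[\theta^{-2};|\theta|\ge\theta_1]<b$. Finally let $\theta_1\downarrow\theta_{\min}$. ∎

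## Appendix C: Proof of Lemma 3

Write $m_F(s)=\|F\|_1-\mathcal C_F(s)=\inf_{|B|=s}\int_{B^c}F$. This is homogeneous and $1$-Lipschitz in $F$, which gives the first two claims.

We have $m_{F\mathbf 1_{A^c}}(s)\ge m_F(s+|A|)$. Since $g'$ is nonincreasing,

$$\Phi(F\mathbf 1_{A^c})\ge\int_{|A|}^\infty g'(s)\,m_F(s)\,ds.$$

Now $g'\le1$ and $m_F\le\|F\|_1$ give (3).

Let $F^\star$ denote the symmetric decreasing rearrangement, and put $\Gamma(z)=g(\pi|z|^2)$. Then $\Phi(F)=\int\Gamma F^\star$. In particular, $\Phi(f)=\int\pi|z|^2f=2\pi$.

The Riesz inequality [17, Thm. 3.7] states that $\int F_1(F_2*F_3)\le\int F_1^\star(F_2^\star*F_3^\star)$ for nonnegative integrable functions. Apply it with $F_1=\mathbf 1_B$, $F_2=F$ and $F_3=f=f^\star$. It gives

$$m_{F*f}(s)\ge\int_{\pi|z|^2>s}F^\star*f.$$

Integrating against $g'(s)$, with $Z\sim f$,

$$\Phi(F*f)\ge\int F^\star(z)\,\mathbb E\,\Gamma(z+Z)\,dz. \tag{10}$$

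The function $\Gamma$ is $C^{1,1}$, and $\Delta\Gamma=4\pi(sg')'$ at $s=\pi|z|^2$. This equals $4\pi$ for $s<R_1$, and it is at least $-4\pi\varepsilon$ almost everywhere.

Suppose $\Delta\Gamma\ge d$ on the disk of radius $r_0$ about $z$. Then $\Gamma-d|\cdot-z|^2/4$ is subharmonic there. Since $Z$ is radial and $\mathbb E|Z|^2=2$, we get $\mathbb E\Gamma(z+Z)\ge\Gamma(z)+d/2$. Therefore

$$\mathbb E\,\Gamma(z+Z)-\Gamma(z)\ge2\pi\big(\mathbf 1\{\pi|z|^2\le R\}-\varepsilon\big).$$

Substituting in (10) proves (4). ∎

## Appendix D: Proof of Proposition 2

Put $R=\varepsilon^{-1}\pi(\rho+r_0+1)^2$, and define $\Phi$ from $R$ and $\varepsilon$. Choose $H\ge g(\infty)/\varepsilon$. We prove (5) with $5\varepsilon$ in place of $\varepsilon$.

Call a target *regular* if it is alive from stage $s$ through stage $s+H+1$, and at stage $s$ no other target is within $2(H+1)r+2\rho\sqrt v$ of it. Its zone is the disk of radius $Hr$ about its position at stage $s$. The other targets contribute $O(\alpha+p_0v)k=o(k)$ to the left side of (5).

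Fix a regular target. Condition on the history through stage $s$, on its amplitude and survival, and on the trajectories and amplitudes of all other targets. Let every strong look also reveal whether this target is in the cell. Its steps remain independent with law $q$, and the policy is adapted to this enlarged information.

Let $p_t$ be the conditional law of its position $X_t$ before the looks of stage $t$. When applying $\Phi$ or $\mathcal C$, identify a function on cells with its histogram in units of $\sqrt v$. A cell then has area $1/v$.

Let $A_t$ be the set of strong looks in the zone, and put $F=p_t\mathbf 1_{A_t^c}$. If $X_t\in A_t$, then $p_{t+1}$ is a translate of $q$. Otherwise $p_{t+1}$ is proportional to $(FL)*q$, where $L(i)$ is the likelihood ratio of the weak look at $i$. By homogeneity,

$$\mathbb E[\Phi(p_{t+1})\mid\text{past}]=p_t(A_t)\,\Phi(q)+\mathbb E_0\,\Phi\big((FL)*q\big). \tag{11}$$

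Under $\mathbb E_0$ the $L(i)$ are independent with mean one.

We next show that the weak looks can be ignored. Since $p_t$ is a convolution with $q$, removing mass at most $\pi_0$ from $F$ leaves a function $F'\le C_0/v$. Let $q'$ be $q$ without its atom at $0$. Replacing $F$ and $q$ by $F'$ and $q'$ changes $\mathbb E_0\|(F(L-1))*q\|_1$ by at most $4\pi_0$.

Split $L$ into $L\wedge M$ and $(L-M)_+$, and center both parts. All functions involved are supported on $O(v)$ cells. Lemma 2 and Cauchy–Schwarz give

$$\mathbb E_0\|(F(L-1))*q\|_1\le4\pi_0+Cv^{-\eta}+\Big(Cv\,\|F'\|_2^2\,\|q'\|_2^2\,v^{1-\eta}\Big)^{1/2}=o(1),$$

because $\|F'\|_2^2$ and $\|q'\|_2^2$ are at most $C_0/v$. The norms in this display are lattice norms.

By Assumption 1 and continuity of translation in $L^1$, the histogram of $F*q$ is within $o(1)$ of the continuous convolution $F*f$, uniformly in $F$. Now apply Lemma 3 to (11), using $p_t(A_t)+\mathcal C_F(R)\ge\mathcal C_{p_t}(R)$:

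$$\mathbb E[\Phi(p_{t+1})\mid\text{past}]\ge\Phi(p_t)-\frac{\#A_t}v+2\pi\big(\mathcal C_{p_t}(R)-\varepsilon\big)-o(1).$$

Sum over $t=s+1,\dots,s+H$. Since $0\le\Phi(p_t)\le g(\infty)\le\varepsilon H$,

$$\sum_{t=s+1}^{s+H}\mathbb E\,\mathcal C_{p_t}(R)\le\frac{\mathbb ES_j}{2\pi v}+(2\varepsilon+o(1))H. \tag{12}$$

It remains to relate $\mathcal C_{p_t}(R)$ to the reports. Only reports within $\rho\sqrt v$ of the zone can track the target, and these enlarged zones are disjoint. At each stage, the expected number of enlarged zones with more than $1/\varepsilon$ reports is at most $2\varepsilon k$.

Suppose the enlarged zone holds at most $1/\varepsilon$ reports at stage $t-1$. If the target is tracked at that stage, then $X_t$ lies in an already known set of rescaled area at most $R$. This has conditional probability at most $\mathcal C_{p_t}(R)$.

Multiply (12) by $h(\theta_j)$ and sum over the regular targets. The total error is at most $(4\varepsilon+o(1))Hk$. ∎

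## Appendix E: Proof of Proposition 3

**1) An intensity of undiscovered targets.** Let $L_t(i)$ be the likelihood ratio for an additional target in cell $i$, computed after subtracting the signals of all actual targets. Given the actual trajectories and the past, these variables are independent with mean one.

Put $m_t(i)=0$ if $i\in N_t$ or the look at $i$ is strong. Otherwise put $m_t(i)=L_t(i)\wedge M$. Define $u_1\equiv1$ and

$$\omega_t=(u_tm_t)*q,\qquad u_{t+1}=\alpha+(1-\alpha)\min(1,\omega_t).$$

Thus $0\le u_t\le1$.

Let $\nu$ be the intensity measure of target trajectories. For a trajectory $X$ alive at stage $t$, define

$$W_t(X)=\prod_sm_s(X_s)\min\{1,1/\omega_s(X_{s+1})\},\qquad \ell_t(X)=\prod_sL_s(X_s).$$

Both products run over the stages $1\le s<t$ at which $X$ is alive. Then $W_t\le\ell_t$ and $\mathbb E\ell_t=1$. By induction,

$$p_0u_t(i)=\int W_t(X)\,\mathbf 1\{X_t=i\}\,d\nu(X).$$

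We use the Mecke equation [18, Thm. 4.1]. It states that the expected sum of a nonnegative function over the points of a Poisson process equals the $\nu$-integral of its expectation with that point added to the process. Adding $X$ changes the law of the observations before stage $t$ by the density $\ell_t(X)$.

Let $B_t$ be the set of cells within $\rho\sqrt v+r$ of a report made at stage $t$. Writing $\ell=W+(\ell-W)$, the expected number of targets in $B_t$ at stage $t+1$ is at most

$$p_0\,\mathbb E\sum_{i\in B_t}u_{t+1}(i)+p_0\,\mathbb E\sum_i\big(1-u_{t+1}(i)\big).$$

The first term is $O(p_0vk)$. A target tracked at stage $t$ either disappears or lies in $B_t$ at stage $t+1$. Hence

$$\frac{\mathbb E\,\#\{\text{targets tracked at }t\}}k\le\frac1Q\,\mathbb E\sum_i\big(1-u_{t+1}(i)\big)+o(1). \tag{13}$$

The weight $W_t(X)$ vanishes if $X$ visited some $N_s$ with $1\le s<t$. Given the trajectories, its mean is at most one. So the Mecke equation and Lemma 1 give, for all large $t$,

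$$\mathbb E\sum_{i\in N_t}u_t(i)=o(p_0vQ)=o(\alpha Q). \tag{14}$$

**2) A convex potential.** For $u\ge0$, let

$$\psi(u)=\int_{\min(u,1-J)}^{1-J}\Big(1-\frac J{1-s}\Big)ds .$$

This function is convex, nonincreasing and $1$-Lipschitz, and its derivative is Lipschitz. It vanishes for $u\ge1-J$, and $\psi(0)=c_\tau$. For $0\le u\le1$,

$$(1-u)\psi'(u)\le J-(1-u).$$

Put $\tilde u=\min(1,\omega_t)$. Then $\psi(\tilde u)=\psi(\omega_t)$, and $u_{t+1}-\tilde u=\alpha(1-\tilde u)\ge\alpha(1-u_{t+1})$. By convexity and $\psi'\le0$, at each cell,

$$\psi(u_{t+1})\le\psi(\omega_t)+\alpha\big(J-(1-u_{t+1})\big). \tag{15}$$

**3) The effect of the looks.** Condition on the trajectories and the past. Write $\bar m$ and $\bar\omega$ for the conditional means of $m_t$ and $\omega_t$. Let $a_i^2$ be the strength of the look at $i$.

The first-order Taylor remainder of $\psi$ at an increment $d$ is at most $C\chi(d)$, where $\chi(d)=\min(d^2,|d|)$. Also $\chi(d_1+d_2)\le4\chi(d_1)+4\chi(d_2)$. With $q'$ as in Appendix D, write $\omega_t-\bar\omega=d_1+d_2$, where

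$$d_1=\pi_0u_t(m_t-\bar m),\qquad d_2=\big(u_t(m_t-\bar m)\big)*q'.$$

We have $\mathbb E\chi(d_1(i))\le\min\{\pi_0^2\operatorname{var}m_t(i),\,2\pi_0\}\le C\pi_0a_i^2$. By independence and Lemma 2, $\sum_i\mathbb Ed_2(i)^2\le Cv^{-\eta}\sum_ia_i^2$.

Jensen's inequality gives $\sum_i\psi(\bar\omega(i))\le\sum_i\psi(u_t(i)\bar m(i))$. Multiplying $u_t(i)$ by $\bar m(i)$ increases $\psi$ by at most:

- $u_t(i)$, if $i\in N_t$;
- $c_\tau$, if $i\notin N_t$ and the look is strong;
- $Cv^{-\eta}a_i^2$ otherwise, by Lemma 2.

Let $E_t$ be the number of strong looks outside $N_t$. Combining these estimates,

$$\mathbb E\sum_i\psi(\omega_t(i))\le\sum_i\psi(u_t(i))+c_\tau E_t+\sum_{i\in N_t}u_t(i)+C(\pi_0+v^{-\eta})\sum_ia_i^2. \tag{16}$$

The budget gives $\sum_ia_i^2\le4\pi b\,p_0vQ\log v=O(\alpha Q\log v)$. By Assumption 1, the last term of (16) is therefore $o(\alpha Q)$.

Combine (14)–(16), take expectations and average over time. The sums $\sum_i\psi(u_t(i))$ are bounded, so they telescope away. After dividing by $\alpha Q$, the time average of $Q^{-1}\mathbb E\sum_i(1-u_t(i))$ is at most

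$$J+c_\tau\,\frac{2\pi vk\,x_2}{\alpha Q}+o(1)=J+\frac{c_\tau}\gamma x_2+o(1).$$

Together with (13), this proves (7). ∎
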